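\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MP}{Mar\v cenko--Pastur }
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[A correlation threshold for Ising matrices]{A sharp correlation threshold for sample covariance matrices with Ising entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $p\times n$ sign matrices whose entries follow a zero-field Ising law with arbitrary real couplings, where $p/n\to y\in[0,\infty)$. For Curie--Weiss entries at inverse temperature $\beta$, Fleermann and Heiny showed that the suitably normalized sample covariance matrix obeys the \MP law if $y>0$ and the semicircle law if $y=0$. We determine how far the pair correlations may be moved from their Curie--Weiss value. Let $m$ be the spontaneous magnetization. If each correlation moves by at most $c/(np)$ with a fixed $c<1-m^2$, the same limits hold almost surely. At distance $(1-m^2+o(1))/(np)$ we construct Ising laws for which they fail almost surely. For $y>0$, correlations bounded in absolute value by $1/(np)$ imply the \MP law, whereas the bound $1/(np-7)$ does not. Under the bound $18/(np)$, every limiting spectral distribution of deterministic sign matrices occurs as a limit in probability. The couplings in our examples are restricted neither in sign nor in size.
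\end{abstract}
\keywords{Curie--Weiss, Ising model, \MP law, semicircle law, dependent entries, relative entropy, Hadamard matrix}
\subjclass[2020]{Primary 60B20; Secondary 82B20, 05B20}
\maketitle

\section{Introduction and Preliminaries}

The eigenvalues of a large sample covariance matrix are commonly compared with those produced by independent noise. As data are rarely independent, one would like to know how much dependence such a comparison tolerates. For binary data, the basic model of dependence is the Ising model, which is the distribution of maximal entropy with given pair correlations. Since an Ising law is determined by these correlations, it is natural to measure the tolerance in terms of them.

Let $X_n$ be a random $p\times n$ matrix with entries in $\{\pm1\}$, and let $V_n=n^{-1}X_nX_n^T$ be its sample covariance matrix. The empirical spectral distribution (ESD) of a symmetric $p\times p$ matrix $A$ is $F_A=p^{-1}\sum_{i=1}^p\delta_{\lambda_i(A)}$. We work in the regime
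\begin{equation}\label{eq:growth}
n=n_p\to\infty\quad\text{and}\quad p/n\to y\in[0,\infty),\qquad p\to\infty .
\end{equation}
The matrices $X_n$ live on one probability space, with arbitrary dependence between different values of $p$.

\subsection{Background}
For $y>0$, the \MP law $\mu^y$ has density
\[
\frac{1}{2\pi xy}\sqrt{\big((1+\sqrt y)^2-x\big)\big(x-(1-\sqrt y)^2\big)}
\]
between the points $(1\pm\sqrt y)^2$, and mass $(1-1/y)_+$ at zero. Let $G_y$ be its image under $x\mapsto(x-1)/\sqrt y$, and let $G_0$ be the semicircle law on $[-2,2]$. For matrices with i.i.d.\ entries from a fixed bounded distribution with mean $0$ and variance $1$, the ESD of $\sqrt{n/p}\,(V_n-I)$ converges to $G_y$. This is due to \cite{MP} for $y>0$ and to \cite{BY} for $y=0$.

Symmetric matrices with Curie--Weiss entries were studied in \cite{FL,HKW,KK}. Fleermann and Heiny \cite{FH} treated sample covariance matrices under \eqref{eq:growth}. They found the classical limits for $\beta\le1$, where the correlations are of order $(np)^{-1}$ or $(np)^{-1/2}$, and the same limits after a change of variance for $\beta>1$. For jointly Gaussian entries and $y>0$, they later proved that a uniform bound $n^{-1+o(1)}$ on the correlations suffices, whatever their pattern \cite{FH2}. Matrices filled with lattice spin systems, in which neighbouring entries remain strongly correlated, are considered in \cite{LS,SSM,OSM}.

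For general random signs, pair correlations say nothing about the spectrum. The following example is well known.

\begin{example}\label{ex:signs}
Let $T$ be a deterministic sign matrix and let $\varepsilon_i,\varepsilon_j'$ be independent fair signs. The matrix $(\varepsilon_i\varepsilon'_jT(i,j))_{i,j}$ has pairwise independent entries and the same singular values as $T$.
\end{example}

Such laws have very small entropy given their correlations; see \cite{AHSD} for a systematic study. Ising laws lie at the other extreme, as Gaussian laws do among continuous distributions. In particular, uncorrelated Ising spins are independent. The stability of maximum entropy distributions under perturbation of their moments was investigated by Straszak and Vishnoi \cite{SV}. They obtain total variation bounds when the polytope of feasible moments has facets with small coefficients. Using the flat polytopes of Alon and Vu \cite{AV}, they also show that the natural parameters may have to be huge otherwise. Our examples likewise rest on linear equations with exponentially large integer coefficients. The difficulty here is to enforce such equations by correlations of size $1/(np)$, while controlling the spectrum of every solution.

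\subsection{Our model}
Put $N=np$. We call the elements $u,v$ of $[p]\times[n]$ sites and enumerate them in any order.

\begin{definition}
An \emph{Ising law} is a probability measure on $\{\pm1\}^N$ of the form
\[
\mu(\sigma)=\frac{e^{H_J(\sigma)}}{\sum_{\sigma'}e^{H_J(\sigma')}},\qquad H_J(\sigma)=\sum_{u<v}J_{uv}\sigma_u\sigma_v ,
\]
with arbitrary real couplings $J_{uv}$. An \emph{Ising matrix} is a random matrix whose entries have such a joint law. The \emph{Curie--Weiss law} $\pi_\beta$, $\beta\ge0$, corresponds to $J_{uv}=\beta/N$.
\end{definition}

Note that $\pi_0$ is the uniform law. For $\beta>1$ let $m\in(0,1)$ solve $\tanh(\beta m)=m$, and for $\beta\le1$ let $m=0$. Set
\[
W_n=\sqrt{\frac np}\left(\frac{V_n}{1-m^2}-I\right).
\]
The main theorem of \cite{FH} states that $F_{W_n}\to G_y$ weakly almost surely if $X_n$ has law $\pi_\beta$.

Under $\pi_\beta$, all pairs of distinct spins have the same correlation $r=r_{\beta,N}\in[0,1)$, and $r\to m^2$. We measure the distance from the Curie--Weiss model by
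\[
\Delta_\beta(X_n)=\max_{u\ne v}\big|\E X_n(u)X_n(v)-r\big| .
\]
Thus $\Delta_0(X_n)$ is the largest absolute correlation between two entries.

\subsubsection*{Objective and structure of this paper}
We ask how large $\Delta_\beta$ may be before the theorem of \cite{FH} fails for some Ising matrix. Section~\ref{sec:main} gives the answer, and Sections~\ref{sec:proof1}--\ref{sec:proof3} contain the proofs.

\subsubsection*{Notation}
We write $[k]=\{1,\dots,k\}$, $\one$ for a vector of ones, $\circ$ for the entrywise product and $C^\nu_{uv}=\E_\nu\sigma_u\sigma_v$. The relative entropy is $D(\nu\|\pi)=\E_\nu\log(\nu/\pi)$, and $d$ is the bounded Lipschitz metric. For symmetric $p\times p$ matrices we use two standard inequalities \cite[Appendix A]{BS}: $d(F_A,F_B)\le p^{-1/2}\|A-B\|_F$, and the distribution functions of $F_A$ and $F_B$ differ by at most $\operatorname{rank}(A-B)/p$.

\section{Main results}\label{sec:main}

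The first theorem identifies $(1-m^2)/(np)$ as the threshold, at every temperature and for every $y$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:growth} and fix $\beta\ge0$.
\begin{itemize}
\item[(i)] Let $X_n$ be Ising matrices with
\[
\limsup_{p\to\infty}\ np\,\Delta_\beta(X_n)<1-m^2 .
\]
Then the relative entropy of the law of $X_n$ with respect to $\pi_\beta$ stays bounded, and $F_{W_n}\to G_y$ weakly almost surely.
\item[(ii)] There are Ising matrices $X_n$ with
\[
\Delta_\beta(X_n)\le\frac{1-r}{np-7}=\frac{1-m^2+o(1)}{np}
\]
for all large $p$ such that, almost surely, no subsequence of $(F_{W_n})$ converges weakly to $G_y$.
\end{itemize}
\end{theorem}

Part (i) contains the theorem of \cite{FH} as the case $\Delta_\beta=0$. For $\beta=0$ we can also treat the endpoint, under a mild growth condition.

\begin{theorem}\label{thm:endpoint}
Assume \eqref{eq:growth} and $\sum_pp^{-2}\log n_p<\infty$, which is automatic if $y>0$. If $X_n$ are Ising matrices with $\Delta_0(X_n)\le1/(np)$, then the ESDs of $\sqrt{n/p}\,(V_n-I)$ converge weakly almost surely to $G_y$.
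\end{theorem}

Under this condition, the transition therefore takes place between $1/(np)$ and $1/(np-7)$. A constant factor further out, Ising laws can imitate Example~\ref{ex:signs}.

\begin{theorem}\label{thm:any}
Assume \eqref{eq:growth}. Let $T_n$ be deterministic $p\times n$ sign matrices such that the ESDs of $\sqrt{n/p}\,(n^{-1}T_nT_n^T-I)$ converge weakly to a probability measure $\Xi$. Then there are Ising matrices $X_n$ with $\Delta_0(X_n)\le18/(np)$ for all large $p$ such that the ESDs of $\sqrt{n/p}\,(V_n-I)$ converge weakly in probability to $\Xi$.
\end{theorem}

For example, if $y>0$ and all entries of $T_n$ equal one, the ESD of $V_n$ converges to $\delta_0$.

\begin{remark}
For $0<\beta<1$ one has $np\,r\to\beta/(1-\beta)$. Apply Theorem~\ref{thm:main} with the uniform law as reference. It shows that, among Ising laws, the size of the Curie--Weiss correlations is enough to explain the classical limits when $\beta<1/2$, and is not enough when $\beta>1/2$.
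\end{remark}

As in \cite{FH}, we use that Curie--Weiss spins are conditionally independent. Let $P_t$ be the law on $\{\pm1\}$ with mean $t$. The following facts are classical.

\begin{lemma}\label{lem:mixing}
There is a random variable $\tau\in(-1,1)$ with $\pi_\beta=\E P_\tau^{\otimes N}$ and
\[
\Prob\big(|\tau^2-m^2|>\varepsilon\big)\le Ce^{-cN\varepsilon^2},\qquad\varepsilon>0,
\]
where $c,C>0$ depend only on $\beta$. In particular, $r=\E\tau^2\to m^2$.
\end{lemma}

\begin{proof}
For $\beta=0$ take $\tau=0$. Otherwise, $e^{\beta s^2/(2N)}$ is proportional to $\int e^{xs-Nx^2/(2\beta)}dx$. This gives the representation with $\tau=\tanh x$, where $x$ has density proportional to $e^{-N\phi}$ and $\phi(x)=x^2/(2\beta)-\log\cosh x+\mathrm{const}$. Choose the constant so that $\min\phi=0$.

The minimizers are $\pm\beta m$. They are nondegenerate if $\beta\ne1$, while $\phi(x)\sim x^4/12$ near zero if $\beta=1$. Hence $\phi(x)\ge2c(\tanh^2x-m^2)^2$ for some $c>0$. Moreover, $\int e^{-N\phi}$ is of exact order $N^{-1/2}$ or $N^{-1/4}$, respectively, so $\E e^{N\phi(x)/2}$ is bounded. Now apply Markov's inequality.
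\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We begin with two lemmas which allow us to work with laws that are not of Ising type. Both are standard consequences of the duality between entropy and exponential families; compare \cite{Csiszar}.

\begin{lemma}\label{lem:compare}
Let $\mu$ be an Ising law and write $\log(\mu/\pi_\beta)=H_J+\mathrm{const}$. Then every law $\nu$ on $\{\pm1\}^N$ satisfies
\[
D(\mu\|\pi_\beta)\le D(\nu\|\pi_\beta)-\sum_{u<v}J_{uv}\big(C^\nu_{uv}-C^\mu_{uv}\big).
\]
\end{lemma}

\begin{proof}
The right side minus the left side equals $D(\nu\|\mu)\ge0$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\nu$ be a law on $\{\pm1\}^N$ supported in a linear subspace $\mathcal L$ of $\mathbb R^N$, and let $\varepsilon>0$. There is an Ising law $\mu$ with $\max_{u,v}|C^\mu_{uv}-C^\nu_{uv}|\le\varepsilon$ and $\mu(\mathcal L)\ge1-\varepsilon$.
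\end{lemma}

\begin{proof}
Let $\nu'=(1-\eta)\nu+\eta\pi_0$ with $0<\eta<1$. We have $\E_{\pi_0}H_J=0$, and conditioning $\pi_0$ on $\sigma_u\sigma_v$ shows that $\max H_J\ge|J_{uv}|$. Thus
\[
\log\sum_\sigma e^{H_J(\sigma)}-\E_{\nu'}H_J\ \ge\ \eta\max H_J\ \ge\ \eta\max_{u<v}|J_{uv}| .
\]
The left side therefore has a minimizer $J$. Its gradient vanishes there, so the corresponding Ising law $\mu$ has the same pair correlations as $\nu'$.

The squared distance to $\mathcal L$ is a quadratic form. Its expectation under $\mu$ thus equals that under $\nu'$, which is at most $\eta N$. Since the cube is finite, $\mu(\mathcal L)\to1$ as $\eta\to0$.
\end{proof}

\subsection{Below the threshold}
We first show that any sign pattern of small covariances can be produced at a bounded cost in entropy.

\begin{lemma}\label{lem:pattern}
Fix $\kappa,t_0\in(0,1)$. For all large $N$, all $|t|\le t_0$ and all signs $s_{uv}=s_{vu}$, there is a law $\nu_t$ on $\{\pm1\}^N$ with $D(\nu_t\|P_t^{\otimes N})=O(1)$ and
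\[
C^{\nu_t}_{uv}=t^2+(1-t^2)\frac{\kappa s_{uv}}N+O(N^{-5/4}),\qquad u\ne v .
\]
The constants depend only on $\kappa$ and $t_0$.
\end{lemma}

\begin{proof}
Let $\Gamma$ have unit diagonal and off-diagonal entries $\kappa s_{uv}/N$. Its eigenvalues are at least $1-\kappa$. Write $\Gamma=L\operatorname{diag}(d_j)L^T$, where $L$ is lower triangular with unit diagonal.

The numbers $d_j$ and $d_jL_{uj}$, $u>j$, are the $(j,j)$ and $(u,j)$ entries of the Schur complement of the leading block of size $j-1$. The off-diagonal part of each column of $\Gamma$ has squared norm at most $1/N$. Hence these entries differ from those of $\Gamma$ by at most $1/((1-\kappa)N)$, and
\[
d_j=1+O(1/N),\qquad L_{uj}=O(1/N)\quad(u>j).
\]

We draw the spins one after another. At step $u$, put
\[
h_u=\sum_{j<u}L_{uj}\xi_j,\qquad \tilde h_u=h_u1_{\{|h_u|\le N^{-1/4}\}} .
\]
Draw $\sigma_u$ with conditional mean $t+\sqrt{1-t^2}\,\tilde h_u$, which lies in $(-1,1)$ for large $N$. Then set
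\[
Z_u=\frac{\sigma_u-t}{\sqrt{1-t^2}},\qquad\xi_u=Z_u-\tilde h_u .
\]
Let $\nu_t$ be the law of $\sigma$. The $\xi_u$ are uniformly bounded martingale differences with $\E\xi_u^2=1+O(N^{-1/4})$. By Azuma's inequality, $\Prob(h_u\ne\tilde h_u)\le2e^{-c\sqrt N}$. So $Z=L\xi$ outside an event of probability $O(N^{-2})$, and both vectors have bounded coordinates. It follows that $\E Z_u=O(N^{-2})$. For $u\neq v$ we have $\sum_j|L_{uj}L_{vj}|=O(1/N)$, whence
\[
\E Z_uZ_v=\sum_jL_{uj}L_{vj}\E\xi_j^2+O(N^{-2})=\Gamma_{uv}+O(N^{-5/4}).
\]
This gives the correlations. Finally, $D(P_{t'}\|P_t)\le(t'-t)^2/(1-t^2)$, so the chain rule yields $D(\nu_t\|P_t^{\otimes N})\le\sum_u\E h_u^2=O(1)$.
\end{proof}

Next we need an exponential form of the theorem of \cite{FH}. We use Talagrand's inequality \cite[Theorem 6.6]{Tal}: a convex $K$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its median by at least $\varepsilon$ with probability at most $4e^{-\varepsilon^2/(16K^2)}$. Its application to ESDs goes back to \cite{GZ}.

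\begin{lemma}\label{lem:conc}
Assume \eqref{eq:growth}. For $\beta\ge0$ and $\varepsilon>0$ there is $c>0$ such that the event $\mathcal E=\{d(F_{W_n},G_y)>\varepsilon\}$ satisfies $\pi_\beta(\mathcal E)\le e^{-cp^2}$ for all large $p$.
\end{lemma}

\begin{proof}
First let $X_n$ have law $P_t^{\otimes N}$, where $t=t_p$ is deterministic and $t^2-m^2=o(\sqrt{p/n})$. By symmetry we may take $t\ge0$, so that $t\to m$. Couple $X_n$ with $X_n'\sim P_m^{\otimes N}$, independently over the sites, so that each entry differs with probability $|t-m|/2$. Let $Y$ and $Y'$ be the centered matrices.

Each entry of $YY^T-Y'Y'^T$ has variance $O(n|t-m|)$. Its mean is $n(m^2-t^2)$ on the diagonal and zero elsewhere. Therefore
\[
\frac1p\,\E\Big\|\frac{YY^T-Y'Y'^T}{\sqrt{np}}\Big\|_F^2=O(|t-m|)+\frac np(t^2-m^2)^2\to0 .
\]
Also, $X_nX_n^T-YY^T$ has rank at most two. The classical theorems for $Y'/\sqrt{1-m^2}$ thus give $F_{W_n}\to G_y$ in probability.

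To obtain a rate, let $s_1\ge\dots\ge s_p$ be the square roots of the eigenvalues of $X_nX_n^T$, and put
\[
\zeta_i=\frac1{\sqrt p}\Big(\frac{s_i}{\sqrt{1-m^2}}-\sqrt n\Big).
\]
The eigenvalues $w_i$ of $W_n$ are related to these numbers by
\[
w_i=2\zeta_i+\sqrt{p/n}\,\zeta_i^2,\qquad \zeta_i=\frac{w_i}{1+(1+\sqrt{p/n}\,w_i)_+^{1/2}} .
\]
Both maps converge locally uniformly. So the empirical law of the $\zeta_i$ converges in probability to a law $G'_y$. Further, $G'_y$ has a weak neighbourhood such that, for large $p$, the event $\mathcal E$ fails whenever this empirical law lies in it. We may take the neighbourhood to be defined by finitely many bounded test functions $(\zeta-a)_+-(\zeta-a')_+$.

The sum of the $k$ largest singular values is a norm, bounded by $\sqrt k\,\|\cdot\|_F$. Hence
\[
\frac1p\sum_{i=1}^p(\zeta_i-a)_+=\frac1p\max_{0\le k\le p}\sum_{i=1}^k(\zeta_i-a)
\]
is a convex function of $X_n$ with Lipschitz constant at most $1/(p\sqrt{1-m^2})$. By Talagrand's inequality, each of the test statistics is concentrated at speed $p^2$ around a deterministic number. By the convergence in probability, this number tends to the corresponding integral against $G'_y$. We conclude that $P_t^{\otimes N}(\mathcal E)\le e^{-c_1p^2}$ for large $p$, where $c_1>0$ does not depend on the sequence $(t_p)$.

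Consequently, there is $\eta>0$ such that this bound holds for all large $p$ and all $t$ with $|t^2-m^2|\le\eta\sqrt{p/n}$. Otherwise we could pick counterexamples with $\eta=1/k$ and $p_k\uparrow\infty$, and complete them to a sequence as above. By Lemma~\ref{lem:mixing}, the remaining values of $\tau$ have probability at most $Ce^{-c\eta^2p^2}$.
\end{proof}

For any law $\mu$, the data processing inequality gives $\mu(\mathcal E)\log(1/\pi_\beta(\mathcal E))\le D(\mu\|\pi_\beta)+\log2$. Thus, for large $p$,
\begin{equation}\label{eq:transfer}
\mu\big(d(F_{W_n},G_y)>\varepsilon\big)\le\frac{D(\mu\|\pi_\beta)+\log2}{cp^2}.
\end{equation}

We can now prove part (i). Choose $\kappa<1$ with $\limsup N\Delta_\beta(X_n)<\kappa(1-m^2)$, and choose $t_0\in(m,1)$. Let $\mu$ be the law of $X_n$, let $J$ be as in Lemma~\ref{lem:compare}, and pick signs with $s_{uv}J_{uv}\ge0$. Take $\nu_t$ from Lemma~\ref{lem:pattern} if $|t|\le t_0$, take $\nu_t=P_t^{\otimes N}$ otherwise, and set $\nu=\E\nu_\tau$.

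By the joint convexity of relative entropy, $D(\nu\|\pi_\beta)=O(1)$. By Lemma~\ref{lem:mixing}, uniformly in $u\neq v$ and for large $p$,
\[
s_{uv}(C^\nu_{uv}-r)=\frac{\kappa(1-m^2)+o(1)}N\ \ge\ \Delta_\beta(X_n)\ \ge\ s_{uv}(C^\mu_{uv}-r).
\]
Lemma~\ref{lem:compare} gives $D(\mu\|\pi_\beta)=O(1)$. The bound \eqref{eq:transfer} is then summable in $p$, and the Borel--Cantelli lemma proves (i).

\subsection{At the threshold}
For part (ii) we perturb the equation $\sum_u\sigma_u=0$ so that all of its solutions have the wrong spectrum. We then construct a weakly correlated law on these solutions.

\subsubsection*{Step 1: The equation}
Let $q=\min(p,n)$ and $Q=\max(p,n)$. Transposing if necessary, we regard a configuration as a $q\times Q$ matrix. Suppose that $F_{W_n}\to G_y$ along a subsequence. Then the empirical law of the $q$ squared singular values, divided by $Q$, converges along it to a law $G^*$. Here $G^*$ is $\mu^{\min(y,1/y)}$ dilated by $1-m^2$ if $y>0$, and $G^*=\delta_{1-m^2}$ if $y=0$. As $G^*$ has no atom at zero, we can fix an even integer $b\ge42$ with
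\begin{equation}\label{eq:b}
G^*\big([0,8/B]\big)<\frac1{17},\qquad\text{where } B=b-1 .
\end{equation}

Let $h=\lfloor q/(8b)\rfloor$, and split the first $hb$ rows into $h$ groups of $b$ consecutive rows. A \emph{block} is the intersection of a group with a column. There are $R=hQ$ blocks, which we enumerate arbitrarily. Together they contain $bR\le N/8$ sites. If $N$ is odd, we set aside one site outside the blocks. The remaining sites are called \emph{free}. Their number $f$ is even and at least $7N/8-1$.

Define weights
\[
a_u=1-\frac{2B^{j-1}}{B^R-1}\quad\text{on block }j,\qquad a_u=1\quad\text{on the free sites},
\]
and $a_u=0$ at the site set aside. Denoting by $\sum'$ a sum over the sites of all blocks, we have
\begin{equation}\label{eq:gamma}
\gamma:={\sum_u}'(1-a_u)=\frac{2b}{b-2}\le2.1,\qquad\text{and}\qquad 0.95\le a_u\le1\ \text{ on the blocks}.
\end{equation}
Let $M=(M_1,\dots,M_R)^T$ be the vector of block sums of a configuration $\sigma$.

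\begin{lemma}\label{lem:dichotomy}
If $\sigma\in\{\pm1\}^N$ satisfies $\sum_ua_u\sigma_u=0$, then either $M_j=0$ for all $j$, or $|M_j|\ge b-2$ for all $j$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the cyclic shift, $(\Pi x)_j=x_{j-1}$ with $x_0=x_R$. The matrix
\[
(BI-\Pi)^{-1}=\sum_{k\ge0}B^{-k-1}\Pi^k
\]
is nonnegative with row sums $1/(B-1)$. So $x=(BI-\Pi)^{-1}M$ satisfies $|x_j|\le b/(b-2)<2$. By definition and by telescoping,
\begin{equation}\label{eq:carry}
M_j=Bx_j-x_{j-1},\qquad x_R=\sum_{j=1}^R\frac{B^{j-1}M_j}{B^R-1}.
\end{equation}
The equation $\sum a_u\sigma_u=0$ therefore says that $2x_R$ is a sum of $bR+f$ signs. This number of signs is even, so $x_R$ is an integer.

Since $B$ is odd and each $M_j$ is even, the recursion $x_{j-1}=Bx_j-M_j$ shows that all $x_j$ are integers of the same parity. Hence they all vanish or they all equal $\pm1$. The claim follows from \eqref{eq:carry}.
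\end{proof}

\subsubsection*{Step 2: A weakly correlated solution}

\begin{lemma}\label{lem:law}
For large $p$, there is a random $\sigma\in\{\pm1\}^N$ with $\sum_ua_u\sigma_u=0$ and $|\E\sigma_u\sigma_v|<1/(N-7)$ for all $u\ne v$.
\end{lemma}

\begin{proof}
We use the conditional linear construction of Qaqish \cite{Qaq}. Let $\Gamma$ be a symmetric matrix with unit diagonal whose off-diagonal absolute row sums are at most $1/2$. Then $\Gamma=\E zz^T$ for some random sign vector $z$. Indeed, suppose $z_1,\dots,z_{k-1}$ are constructed, and let $\Gamma'$ be the leading block of size $k-1$. By the Neumann series, $w=\Gamma'^{-1}(\Gamma_{jk})_{j<k}$ has $\|w\|_1\le1$. We can thus draw $z_k$ with conditional mean $\sum_{j<k}w_jz_j$, and this gives the required correlations.

Put $A=\sum'_ua_u=bR-\gamma$ and $\delta=1/(A+f-1)$, so that $\delta\le1/(N-4.1)$. Consider the symmetric circulant matrices
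\[
\Omega=(BI-\Pi)^{-1}(BI-\Pi^T)^{-1},\qquad
\Lambda=b(1+\delta)\Omega-\frac{b^2\delta}{(B-1)^2}\one\one^T .
\]
The matrix $\Omega$ is nonnegative, has row sums $(B-1)^{-2}$, and has diagonal entries at least $B^{-2}$. For large $p$, the diagonal entries of $b^{-1}(B-1)^2\Lambda$ therefore lie between $(1-1/B)^2-b\delta\ge0.9$ and $1+\delta$. Its off-diagonal absolute row sums are at most
\[
\frac{2(1+\delta)}B+bR\delta\le0.2 .
\]
So the common diagonal entry $\alpha$ of $\Lambda$ lies in $(0,1)$, and $\Lambda/\alpha=\E zz^T$ for a random sign vector $z$.

Independently of $z$, let $x=z$ with probability $\alpha$ and $x=0$ otherwise. Then $M=(BI-\Pi)x$ has entries in $\{0,\pm(b-2),\pm b\}$, and
\[
\E MM^T=b(1+\delta)I-b^2\delta\,\one\one^T .
\]
Given $M$, fill the blocks independently and uniformly subject to the sums $M_j$. Two spins in block $j$ have correlation $(\E M_j^2-b)/(b(b-1))=-\delta$. Two spins in blocks $j\neq k$ have correlation $\E M_jM_k/b^2=-\delta$.

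By \eqref{eq:carry}, the sum $S=\sum'_ua_u\sigma_u=\sum_jM_j-2x_R$ is an even integer, and $|S|\le bR\le f$. Given the blocks, choose the free spins uniformly subject to having sum $-S$. The site set aside, if any, receives an independent fair sign. Then $\sum_ua_u\sigma_u=0$.

It remains to bound the correlations which involve free spins. For $u$ in a block, the definition of $\delta$ gives
\[
\E\sigma_uS=(1+\delta)a_u-\delta A=\delta f-(1+\delta)(1-a_u).
\]
By \eqref{eq:gamma}, this lies in $[0,\delta f]$ for large $p$. The correlation of $\sigma_u$ with a free spin is $-\E\sigma_uS/f$, which thus lies in $[-\delta,0]$. Multiplying the last display by $a_u$ and summing, we get
\[
\E S^2=\delta fA-(1+\delta){\sum_u}'a_u(1-a_u).
\]
Since $\delta A-1=-\delta(f-1)$, two free spins have correlation
\[
\frac{\E S^2-f}{f(f-1)}=-\delta-\frac{1+\delta}{f(f-1)}{\sum_u}'a_u(1-a_u).
\]
All correlations are therefore bounded in absolute value by
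\[
\delta+\frac{(1+\delta)\gamma}{f(f-1)}\le\frac1N+\frac{4.1+2.1\cdot(8/7)^2+o(1)}{N^2}.
\]
As $4.1+2.1\cdot(8/7)^2<6.85$, this is less than $1/(N-7)$ for large $p$.
\end{proof}

\subsubsection*{Step 3: The Ising matrix}
Let $g$ be a deterministic sign matrix whose $i$-th row is constant equal to $(-1)^i$ for $i\le hb$, and whose free entries sum to zero. All its block sums vanish, so $\sum_ua_ug_u=0$. Define the hyperplane
\[
\mathcal L=\Big\{X:\ \sum_ua_ug_uX(u)=0\Big\}.
\]
It contains the all-ones matrix, and it contains $g\circ\sigma$ for $\sigma$ as in Lemma~\ref{lem:law}. Let $\nu$ be the law which selects the former with probability $r$ and the latter with probability $1-r$. For $u\ne v$,
\[
|C^\nu_{uv}-r|=(1-r)\,|\E\sigma_u\sigma_v|<\frac{1-r}{N-7}.
\]
By Lemma~\ref{lem:approx}, there is an Ising matrix $X_n$ with $\Delta_\beta(X_n)\le(1-r)/(N-7)$ and $\Prob(X_n\notin\mathcal L)\le2^{-N}$. Almost surely, $X_n\in\mathcal L$ for all large $p$.

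\subsubsection*{Step 4: The spectrum}
Let $X\in\mathcal L$ be a sign matrix, and apply Lemma~\ref{lem:dichotomy} to $\sigma=g\circ X$. The first $hb$ rows of $X$ and $\sigma$ agree up to one sign per row.

In the first case of the lemma, the rows of each group are linearly dependent. Hence $X$ has at least $h$ vanishing singular values, and $h/q\to1/(8b)>0$.

In the second case, let $\mathcal U\subset\mathbb R^q$ be the space of vectors supported on the first $hb$ coordinates which sum to zero over each group. It has dimension $hB$. The compression of $Q^{-1}\sigma\sigma^T$ to $\mathcal U$ is positive semidefinite with trace
\[
\frac1Q\sum_{j=1}^R\Big(b-\frac{M_j^2}b\Big)\le\frac{4R}Q=4h .
\]
So at least $hB/2$ of its eigenvalues are at most $8/B$. After changing the signs of coordinates, this is also a compression of $Q^{-1}XX^T$. By interlacing, $Q^{-1}XX^T$ has at least $hB/2$ eigenvalues in $[0,8/B]$, and $hB/(2q)\to B/(16b)>1/17$.

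Along any subsequence, one of the two cases occurs infinitely often. Convergence to $G^*$ would then contradict the portmanteau theorem, either for the closed set $\{0\}$ or, by \eqref{eq:b}, for $[0,8/B]$. This proves (ii). \qed

\section{Proof of Theorem \ref{thm:endpoint}}\label{sec:proof2}

We replace Lemma~\ref{lem:pattern} by an exact construction with a random matching. The device is familiar from lower bounds for quadratic forms on the cube; see \cite{CW}.

Let $\mu$ be the law of $X_n$, let $J$ be its couplings, and pick signs with $s_{uv}J_{uv}\ge0$. Add a dummy site if necessary, so that the number $N_1\in\{N,N+1\}$ of sites is even, and extend $s$ arbitrarily. Choose a uniformly random perfect matching. Independently on each of its pairs $\{u,v\}$, draw $(\sigma_u,\sigma_v)$ uniformly subject to $\sigma_u\sigma_v=s_{uv}$. The resulting law $\nu$ satisfies
\[
s_{uv}C^\nu_{uv}=\frac1{N_1-1}\ge\frac1N .
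\]

For a set $A$ of sites, $|\E_\nu\prod_{u\in A}\sigma_u|$ is at most the probability that $A$ is a union of pairs. Equality holds for all $A$ if $s\equiv-1$, and in that case $\nu$ is uniform on the configurations with sum zero. Let $\varphi$ be the density of $\nu$ with respect to the uniform law, and let $\langle\cdot\rangle$ denote the uniform average. Parseval's identity and comparison with the case $s\equiv-1$ give
\[
\langle\varphi^2\rangle\le2^{N_1}\binom{N_1}{N_1/2}^{-1}\le\sqrt{2N_1}.
\]
By Jensen's inequality, the relative entropy of $\nu$ is at most $\log\langle\varphi^2\rangle$. Deleting the dummy site does not increase it. Lemma~\ref{lem:compare} now yields
\begin{equation}\label{eq:endpoint}
D(\mu\|\pi_0)\le\frac12\log(2N+2)+\Big(\Delta_0(X_n)-\frac1N\Big)_+\sum_{u<v}|J_{uv}| .
\end{equation}
The last term vanishes by assumption. Hence \eqref{eq:transfer} is summable in $p$, and the Borel--Cantelli lemma completes the proof. \qed

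\begin{remark}
For $y>0$ and $\beta=0$, examples as in Theorem~\ref{thm:main}(ii) can neither have bounded couplings nor be ferromagnetic. With bounded couplings, the right side of \eqref{eq:endpoint} would be $O(\log N)$. If all $J_{uv}\ge0$ and $\Sigma=\sum_{u<v}J_{uv}$, then
\[
\log\E_{\pi_0}e^{H_J}\ge(\Sigma-N\log2)_+\ge\Delta_0(X_n)(\Sigma-N\log2),
\]
so $D(\mu\|\pi_0)=\E_\mu H_J-\log\E_{\pi_0}e^{H_J}\le\Delta_0(X_n)N\log2$ would be bounded. In both cases \eqref{eq:transfer} would give the \MP law.
\end{remark}

\section{Proof of Theorem \ref{thm:any}}\label{sec:proof3}

We construct a subspace of codimension $13$ which is spanned by almost orthogonal sign matrices of rank at most two, and which contains no other sign matrices apart from their negatives.

\subsection{A perturbed Hadamard matrix}
Let $\ell_1\ne\ell_2$ be primes, both at least $7$ and congruent to $3$ modulo $4$. Put $p'=\ell_1+1$, $n'=\ell_2+1$ and $N'=p'n'\ge96$.

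For $k=1,2$, let $\chi$ be the quadratic character of $\F_{\ell_k}$. Paley's matrix $H_k$ is indexed by $\F_{\ell_k}\cup\{\infty\}$. It has unit diagonal, and
\[
H_k(i,j)=\chi(j-i),\qquad H_k(\infty,j)=1,\qquad H_k(i,\infty)=-1
\]
for distinct $i,j\in\F_{\ell_k}$. The matrix $H_k-I$ is antisymmetric with square $-\ell_kI$, so that $H_kH_k^T=(\ell_k+1)I$; see \cite{Paley}. With the convention $\infty+1=\infty$, we have $H_k(i+1,j+1)=H_k(i,j)$ and $H_k(i,i+1)=1$ for all $i,j$.

Let $H=H_1\otimes H_2$, indexed by pairs $x=(x_1,x_2)$. Let $e=(1,1)$, and let $P$ be the permutation matrix with $(Pz)(x)=z(x+e)$. Then $HH^T=N'I$ and $HP=PH$. Moreover, $H$ is diagonalizable with eigenvalues $(1\pm\mathrm i\sqrt{\ell_1})(1\pm\mathrm i\sqrt{\ell_2})$. Hence $\psi(H)=0$ for a monic integer polynomial $\psi$ of degree four. Set
\[
K=H-2P .
\]
Since $H(x,x+e)=1$, this is a sign matrix. Each column of $K$, read as a $p'\times n'$ array, is a rank one sign matrix with one entry flipped.

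By the Chinese remainder theorem, the map $x\mapsto x+e$ has four orbits, of lengths $\ell_1\ell_2$, $\ell_1$, $\ell_2$ and $1$. Let $\mathcal R$ consist of the fixed point and four consecutive points of each other orbit, so that $|\mathcal R|=13$.

\begin{lemma}\label{lem:span}
The only sign vectors in the real span of the columns of $K$ with index outside $\mathcal R$ are these columns and their negatives.
\end{lemma}

\begin{proof}
Let $\sigma=Kw$ be a sign vector, where $w$ vanishes on $\mathcal R$. All singular values of $K$ are at least $\sqrt{N'}-2$. So $K$ is invertible, $w$ is rational, and
\[
\|w\|_2\le\frac{\sqrt{N'}}{\sqrt{N'}-2}<\sqrt2 .
\]
It therefore suffices to show that $w$ is an integer vector.

Let $k$ be the least common denominator of its entries and put $z=kw$, so that $Kz=k\sigma$. Suppose that a prime $\ell$ divides $k$. We show that $z\equiv0\pmod\ell$, which contradicts the minimality of $k$.

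Let $\ell$ be odd. Then $Hz\equiv2Pz\pmod\ell$. Since $H$ and $P$ commute, $\psi(2P)z\equiv\psi(H)z=0$. This is a linear recurrence of order four along the orbits, and its leading coefficient $16$ is invertible modulo $\ell$. As $z$ vanishes on $\mathcal R$, we obtain $z\equiv0$.

Let $\ell=2$. Then all entries of $k\sigma$ are congruent to $k$ modulo $4$. Write $H_j=\one\one^T-2A_j$ for $j=1,2$, so that
\[
H(x,x')\equiv1-2A_1(x_1,x_1')-2A_2(x_2,x_2')\pmod4 .
\]
With $z_1(x_1)=\sum_{x_2}z(x_1,x_2)$ and $z_2(x_2)=\sum_{x_1}z(x_1,x_2)$, the equation $Kz=k\sigma$ gives
\begin{equation}\label{eq:mod2}
z(x+e)\equiv\mathrm{const}+(A_1z_1)(x_1)+(A_2z_2)(x_2)\pmod2 .
\end{equation}
Summing over the $n'$ values of $x_2$, an even number, shows that $z_1$ is constant modulo $2$. The same holds for $z_2$. The vectors $A_j\one$ are shift invariant, so by \eqref{eq:mod2} the vector $z$ is constant modulo $2$ on each orbit. Every orbit meets $\mathcal R$, and thus $z\equiv0$.
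\end{proof}

The off-diagonal entries of $KK^T=(N'+4)I-2(HP^T+PH^T)$ are at most $4$ in absolute value. Deleting $13$ columns changes each entry by at most $13$. A uniformly chosen column $\sigma$ with index outside $\mathcal R$ therefore satisfies
\begin{equation}\label{eq:17}
|\E\sigma_u\sigma_v|\le\frac{17}{N'-13},\qquad u\ne v .
\end{equation}

\subsection{Planting the matrix $T_n$}
By the prime number theorem for arithmetic progressions, we can choose $\ell_1,\ell_2$ such that $p'\le p$, $n'\le n$, $p'/p\to1$ and $n'/n\to1$. Let $T$ consist of the first $p'$ rows of $T_n$. By interlacing, the ESD of
\[
W'=\frac{n'}n\cdot\frac{TT^T-nI}{\sqrt{np}}
\]
converges to $\Xi$.

A sum of $n-n'$ signs sampled without replacement has variance at most $n-n'$. Averaging over the choice of $n-n'$ columns to discard, we therefore find a $p'\times n'$ submatrix $T'$ of $T$ with
\begin{equation}\label{eq:sub}
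\Big\|T'T'^T-\frac{n'}nTT^T\Big\|_F^2\le p^2(n-n').
\end{equation}

Apply Lemma~\ref{lem:approx} with $\varepsilon=2^{-N}$ to the law of $T'\circ\sigma$ and the span of its support, where $\sigma$ is as in \eqref{eq:17}. Place the resulting Ising spins at the positions of $T'$, and fill the other positions of $X_n$ with independent fair signs. Then $X_n$ is an Ising matrix, and $\Delta_0(X_n)\le18/N$ for large $p$.

By Lemma~\ref{lem:span}, with probability tending to one the planted submatrix equals $D_1T'D_2$ up to one entry, where $D_1,D_2$ are diagonal sign matrices. On this event, the leading $p'\times p'$ block of $X_nX_n^T$ differs by a matrix of rank at most two from
\[
D_1\big(T'T'^T+YY^T\big)D_1 .
\]
Here $D_1Y$ consists of the remaining $n-n'$ columns of the first $p'$ rows. These are independent of the planted submatrix, so $Y$ has independent fair sign entries and $\E\|YY^T-(n-n')I\|_F^2\le p^2(n-n')$. Together with \eqref{eq:sub}, this gives
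\[
\frac1{p'}\,\E\Big\|\frac{T'T'^T+YY^T-nI}{\sqrt{np}}-W'\Big\|_F^2\le\frac{4p}{p'}\cdot\frac{n-n'}n\to0 .
\]
The Frobenius and rank inequalities, followed by interlacing for the last $p-p'$ rows, show that the ESD of $\sqrt{n/p}\,(V_n-I)$ converges to $\Xi$ in probability. \qed

\end{document}
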